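# Private Information Retrieval from Worst-Case MDS Codes of Rate Above One Half: A Lower Bound for Linear and Nonlinear Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributed storage system (DSS) keeps $m$ files on $n$ nodes using a linear $(n,k)$ maximum distance separable (MDS) code. A user wants one file without revealing its index to any $b\le n-k$ colluding nodes. Tajeddine, Gnilke and El Rouayheb showed that downloading $b+k$ symbols per retrieved symbol suffices for every such code. For generalized Reed–Solomon codes, the cost was later reduced to $n/(n-k-b+1)$. We show that this reduction does not extend to all MDS codes.

Fix a characteristic, and let $k/n$ exceed $1/2$ by a constant. We construct linear MDS codes, over fields of size $2^{O(n)}$, on which every one-round scheme for $m\ge n^2$ files has cost $\Omega(bn/(n-k))$. The responses may be arbitrary functions of the stored data, and the files may have any length. On these codes, $b+k$ is therefore optimal up to a constant factor whenever $b$ is a constant fraction of $n-k$.

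For linear schemes, we obtain the same bound at every rate bounded away from zero. Moreover, if $n-k$ is fixed, $b\ge2$, $n\to\infty$ and $m/n^2\to\infty$, then $b+k$ is optimal among linear schemes up to a factor $1+o(1)$, on almost all MDS codes over a large enough field.

## I. Introduction

Suppose that an operator has encoded a large library with an erasure code and spread it over $n$ storage nodes. The code was chosen for reliability. Later, the users ask for private information retrieval (PIR): no group of $b$ nodes should learn which file is being read. The operator can either run a PIR scheme on the existing data or re-encode the library. How much can be lost by keeping the existing code?

Tajeddine, Gnilke and El Rouayheb [1] measure a scheme by its *communication price of privacy* (cPoP), the download per unit of requested data. For every linear $(n,k)$ MDS code, they achieve $cPoP=n/(n-k)$ when $b=1$, and $cPoP=b+k$ when $2\le b\le n-k$. They ask whether the code and the scheme must be designed together to reach the optimal cost. We show that under collusion they must, and that the penalty for not doing so can be a factor of order $n$.

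**Example 1.** Let $k=3n/4$ and $b=n/8$. The scheme of [1] has $cPoP=7n/8$ on every MDS code. On a generalized Reed–Solomon (GRS) code, the scheme of [6] has $cPoP<8$. The converse for non-colluding nodes [5] gives a lower bound of only about $4$. These results leave open whether a better scheme has bounded cost on every MDS code. Theorem 1 gives an MDS code with these parameters on which every one-round scheme for $m\ge n^2$ files has $cPoP=\Omega(n)$.

*Replication-based PIR:* The problem goes back to Chor et al. [2]. Sun and Jafar found the optimal download for replicated data, both without and with collusion [3], [4].

*Coded PIR:* For $b=1$, the optimal cost is the same for all $(n,k)$ MDS codes [5]. For general $b$, the star product scheme of Freij-Hollanti et al. [6] has cost $n/(n-k-b+1)$ on GRS codes. The scheme of Zhang and Ge [7] works for arbitrary MDS codes, and its cost tends to $\binom nk/\binom{n-b}k$ as $m$ grows. Improved schemes for two files appear in [8], [9], and the rates in [9] are higher for GRS codes than for general MDS codes.

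The converses in [10], [11] for coded, colluding nodes concern restricted classes of linear schemes, and they do not distinguish between MDS codes. Star product schemes are known to be limited by random storage codes [12] and by storage codes containing certain low-weight words [13]. To our knowledge, no published lower bound for unrestricted schemes on a linear MDS code exceeds the cost achieved in [6].

*Contributions:* We prove three lower bounds, each for sufficiently many files.

1. At rates bounded above $1/2$, some linear MDS codes force $cPoP=\Omega(bn/(n-k))$ for all one-round schemes.
2. For linear schemes, the same holds at all rates bounded away from zero.
3. For linear schemes, fixed $n-k$ and $b\ge2$, almost all MDS codes over a large field force $cPoP\ge(1-o(1))(b+k)$.

The first bound is the main result, and its idea is as follows. Data stored along a vector of weight at most $b$ is held by one coalition, so it cannot be retrieved both cheaply and privately. An MDS code contains no such vector. However, adding only $t=O((n-k)/b)$ directions to our code creates $\Omega(n)$ independent ones. We show that the responses must then carry about a file's worth of information on these $t$ directions. We take the directions from an algebraic geometry code over a field of constant size. Its multiplicative structure allows each direction only an $O(1/n)$ fraction of the download.

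The last step is a bound on local leakage, a subject related to nonlinear repair [14] and studied for algebraic geometry codes in [15]. It uses the filtration by pole order that underlies the Feng–Rao bound [16]. The averaging over files in Claim 4 is a standard device in PIR converses.

## II. Model

*Distributed storage systems:* Let $F=GF(q)$, let $C\subseteq F^n$ be a linear $(n,k)$ MDS code, and put $s=n-k$. The files $X^1,\dots,X^m$ are independent, uniform $\alpha\times k$ matrices over $F$. Each row, or stripe, is encoded by $C$. Node $j$ stores column $Y_j\in F^{m\alpha}$ of the resulting matrix. The number of stripes $\alpha$ is arbitrary, so symbols from an extension of $F$, as in [1], are included. Entropies are in $q$-ary units.

*PIR:* The index $f$ of the wanted file is uniform on $[m]=\{1,\dots,m\}$.

**Definition 1.** A *scheme* has one round. The user draws queries $Q=(Q_1,\dots,Q_n)$, with $(f,Q)$ independent of the files. Node $j$ returns a response $A_j$, which may be any function of $Q_j$ and $Y_j$. We require the following.

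- *Decodability:* $X^f$ is a function of $(f,Q,A_1,\dots,A_n)$.
- *Privacy:* $Q_T=(Q_j)_{j\in T}$ is independent of $f$ whenever $|T|\le b$.

The scheme is *linear* if each $Q_j$ is a matrix over $F$ and $A_j=Q_jY_j$.

**Definition 2 (cPoP).** Let $D_j=H(A_j\mid Q_j)$ and $D=\sum_jD_j$. Then $cPoP=D/(k\alpha)$.

The expected number of downloaded symbols is at least $D$, so our lower bounds apply to that measure too.

| Symbol | Meaning |
|---|---|
| $s=n-k$ | Number of parity nodes |
| $b$ | Number of colluding nodes |
| $m$, $\alpha$ | Number of files, and of stripes per file |
| $F^T$ | Vectors supported in the set $T$ |
| $x\star B$ | Coordinatewise products of $x$ with the vectors of $B$ |
| $Y/B$ | List of the rows of $Y$, each reduced modulo the subspace $B$ |

## III. Main Results

Theorems 1 and 2 are proved in Section IV, and Theorem 3 in Section V.

**Theorem 1.** *For every prime $p$ and $0<\varepsilon<1$ there is a constant $c=c(p,\varepsilon)$ with the following property. Let $k\ge(1+\varepsilon)n/2$ and $1\le b\le n-k$. Then there is a linear $(n,k)$ MDS code, over a field of characteristic $p$ and size at most $cn2^n$, on which every scheme, for every $m$ and $\alpha$, satisfies*
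$$\frac1{cPoP}\le c\,\frac{n-k}{bn}+\frac{2k}{m}.\tag{1}$$

For $m\ge n^2$, this gives
$$cPoP\ge\frac1{c+2}\cdot\frac{b}{n-k}\cdot n.$$
Since $b+k\le n$, the optimal cost on this code is $\Theta(b+k)$ whenever $b=\Omega(n-k)$.

**Theorem 2.** *If only linear schemes are allowed, Theorem 1 holds with the hypothesis $k\ge(1+\varepsilon)n/2$ replaced by $k\ge\varepsilon n$.*

The constant $c$ is large. For linear schemes and few parity nodes, the next result gives the exact leading constant.

**Theorem 3.** *Let $2\le b\le s=n-k$, and let $a\ge1$ satisfy $N:=\binom{a+s-1}{s-1}\le n$. Let $h_1,\dots,h_n\in F^s$ be the columns of a parity check matrix of an MDS code. Suppose that no nonzero homogeneous polynomial of degree $a$ vanishes at $N$ of these columns. Then every linear scheme on this code satisfies*
$$\frac1{cPoP}\le\frac1n\left(1+\frac{(s-1)^2}{a}\right)+\frac{2k}{m}.\tag{2}$$

The MDS property and the extra hypothesis require certain determinants to be nonzero, and each is a nonzero polynomial in the entries of the matrix. By the Schwartz–Zippel lemma, a uniform $s\times n$ matrix satisfies both with probability at least $1-2^n(Na+s)/q$. For fixed $s$, we may let $a\to\infty$ with $n$. If also $m/n^2\to\infty$, then (2) gives $cPoP\ge(1-o(1))n$.

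## IV. Code Construction and Proof of Theorems 1 and 2

We treat the two theorems together. Put $\nu=k$ for Theorem 1 and $\nu=n$ for Theorem 2. The argument takes place on the first $\nu$ nodes. In both cases,
$$\Delta:=\nu-s\ge\varepsilon n.$$

### A. Code construction

We use two published results.

**Remark 1** (Elkies et al. [17, Theorem 1.2], in a weaker form). Let $N_{q_0}(\gamma)$ be the largest number of rational points on a smooth, projective, geometrically irreducible curve of genus $\gamma$ over $GF(q_0)$. If $q_0$ is a square, then $\liminf_{\gamma\to\infty}N_{q_0}(\gamma)/\gamma\ge(\sqrt{q_0}-1)/4$.

**Remark 2** (Rado [19]). Suppose that subspaces $E_1,\dots,E_r$ satisfy $\dim\sum_{i\in I}E_i\ge|I|$ for all $I\subseteq[r]$. Then there are linearly independent vectors $v_i\in E_i$, $i\in[r]$.

*Parameters:* Let $q_0$ be the least even power of $p$ with $(\sqrt{q_0}-1)/4>64/\varepsilon$, and put $F_0=GF(q_0)$. Let $q$ be the least power of $q_0$ exceeding $n2^n$. By Remark 1, for all $n\ge n_0(p,\varepsilon)$ there is a curve over $F_0$ of genus $\gamma=\lfloor\varepsilon n/32\rfloor\ge1$ with more than $n$ rational points.

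We assume for now that $b\ge b_0:=\max\{n_0,144/\varepsilon^2\}$. Smaller $b$ is handled at the end of the section. Set
$$r=\lfloor\Delta/2\rfloor,\qquad d=\Delta-r-1,\qquad t=\left\lceil\frac{17s}{\varepsilon b}\right\rceil.$$
Since $b_0\le b\le s\le n$, we have $\Delta\ge144$ and
$$t\le\frac{18s}{\varepsilon b}\le\frac{\varepsilon s}{8}\le\frac\Delta8,\qquad r-t\ge\frac\Delta4\ge\frac r2,\qquad d-t+1-4\gamma\ge\frac\Delta4.\tag{3}$$

*Nested codes:* Choose distinct rational points $P_\infty,P_1,\dots,P_\nu$. For $0\le i<\nu$, take the functions over $F_0$ that are regular outside $P_\infty$ and have pole order at most $i$ there. Let $L_i\subseteq F^\nu$ be the $F$-span of their evaluation vectors at $P_1,\dots,P_\nu$. We need three standard facts [18], which are unaffected by extending scalars from $F_0$ to $F$.

- The code $L_i$ has minimum distance at least $\nu-i$.
- For $2\gamma\le i<\nu$, some function has pole order exactly $i$. Let $x_i\in F_0^\nu$ be its evaluation vector.
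- The evaluation vector of any function of pole order exactly $i$ spans a one-dimensional complement of $L_{i-1}$ in $L_i$.

Pole orders add under multiplication. Hence, for $l<\nu$ and $2\gamma\le i\le l-2\gamma$,
$$x_{l-i}\star L_{i-1}\subseteq L_{l-1},\qquad L_{l-1}+x_{l-i}\star L_i=L_l.\tag{4}$$
Put $K=L_{d-t}$ and $K^+=L_d$. Then $\dim K^+-\dim K=t$, and $K^+$ has minimum distance at least $\nu-d=s+r+1$.

*Low-weight vectors:* We first choose their supports.

**Claim 1.** *There are sets $T_1,\dots,T_r\subseteq[\nu]$ with $|T_i|\le b$ and $T_i\cap[r]=\{i\}$, such that $|\bigcup_{i\in I}T_i|\ge s+|I|$ whenever $|I|\ge t$.*

*Proof.* Let $\mu=\nu-r\ge s+\Delta/2$. Then $\lambda:=\ln(\mu/s)\ge\ln(1+\varepsilon/2)\ge\varepsilon/3$. Form $T_i$ from $i$ and $b-1$ independent uniform samples of the last $\mu$ coordinates. The probability that the samples of some $t$ sets all lie in a set of size $s$ is at most
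$$\binom rt\binom\mu s e^{-\lambda(b-1)t}.$$
Since $r\le\mu$ and $t\le s\le\mu$, each binomial coefficient is at most $(e\mu/s)^s$. The logarithm of the bound is thus at most
$$2s(1+\lambda)-\lambda(b-1)t\le\frac{8s\lambda}{\varepsilon}-\frac{17s\lambda}{2\varepsilon}<0.$$
So, for some outcome, the samples of any $t$ sets cover more than $s$ coordinates. The elements of $I$ supply $|I|$ more. ∎

**Claim 2.** *There are an $(n,k)$ MDS code $C$ over $F$ and linearly independent vectors $w_i\in F^{T_i}$, $i\in[r]$, such that the code $C_0=\{v\in F^\nu:(v,0)\in C\}$ satisfies*
$$K\subseteq C_0,\qquad w_1,\dots,w_r\in C_0+K^+.\tag{5}$$

Here $(v,0)$ is $v$ padded to length $n$. In particular, $C_0=C$ when $\nu=n$.

*Proof.* Fix $S\subseteq[\nu]$ with $|S|=s$. Let $E_i$ be the image of $F^{T_i}+K^+$ in $F^\nu/(K+F^S)$. We check the condition of Remark 2.

Suppose $1\le|I|\le t$. Since $K^+\cap F^S=0$, the image of $K^+$ alone has dimension $t\ge|I|$.

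Suppose $|I|>t$. By Claim 1, $\bigcup_{i\in I}T_i$ contains $|I|\le r$ coordinates outside $S$. Their unit vectors are independent modulo $K+F^S$, since a dependence would give a nonzero word of $K$ of weight at most $s+r$.

Thus there are $w_i\in F^{T_i}$ and $u_i\in K^+$ for which the vectors $w_i+u_i$ are independent modulo $K+F^S$. Some $r\times r$ minor witnessing this is therefore a nonzero polynomial in the coordinates of the $w_i$ and $u_i$. Multiply these minors over all $S$, and multiply further by the $i$th coordinate of $w_i$ for each $i$. The product has degree at most $r(2^n+1)<q$, so it is nonzero at some point over $F$. Fix such a point.

The $w_i$ are independent, because only $w_i$ is nonzero in coordinate $i$. The code
$$C'=K+\langle w_1+u_1,\dots,w_r+u_r\rangle$$
meets every $F^S$ trivially, so its minimum distance exceeds $s$.

Pad $C'$ with zeros to length $n$. Its dual then projects onto every set of $s$ coordinates. For a matrix whose $s$ rows range over this dual, each $s\times s$ minor is therefore a nonzero polynomial. The product of these minors has degree at most $s2^n<q$, so some choice of rows makes them all nonzero. The kernel $C$ of this matrix is an $(n,k)$ MDS code with $C'\subseteq C_0$. This gives (5). ∎

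### B. Proof of Theorems 1 and 2

Take any scheme on $C$, linear in the case of Theorem 2. From now on, entropies are computed for a fixed value of $(f,Q)$ of positive probability, and $\mathbb E$ averages over that value.

Let $Y$ be a uniform $m\alpha\times\nu$ matrix, and let $A=(A_1,\dots,A_\nu)$ be the responses computed from its columns. For Theorem 1, $Y$ is the actual content of the first $k$ nodes. For Theorem 2, it is an auxiliary input whose rows need not be codewords. In both cases each column is uniform, as it is in the DSS, so $\mathbb E\,H(A_j)=D_j$.

Write $Y^i$ for the rows belonging to file $i$. Put $V=Y^f$, and let $Z$ consist of the remaining rows.

*Decodability:*

**Claim 3.** *$V$ is a function of $(A,Y/C_0)$.*

*Proof.* Suppose that $Y$ and $Y'$ give the same $A$ and that $Y/C_0=Y'/C_0$.

For Theorem 1, extend the rows of both matrices to codewords. A codeword is determined by its first $k$ symbols, so corresponding codewords differ by vectors $(v,0)$ with $v\in C_0$. The last $s$ nodes therefore hold the same data in both cases. All $n$ responses agree, so $V=V'$.

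For Theorem 2, $Y-Y'$ is a valid content of the DSS. By linearity it gives the same responses as the zero content, so its file $f$ is zero. ∎

*Privacy:*

**Claim 4.** *If $B\subseteq F^T$ is a fixed subspace and $|T|\le b$, then $\mathbb E\,I(V;A\mid Y/B)\le\frac1m\sum_{j\in T}D_j$.*

*Proof.* The columns outside $T$ are determined by $Y/B$. Hence $I(Y^i;A\mid Y/B)=I(Y^i;A_T\mid Y/B)$, which depends only on $i$ and $Q_T$. Given $Y/B$, the matrices $Y^1,\dots,Y^m$ are independent. Therefore
$$\sum_{i=1}^mI(Y^i;A_T\mid Y/B)\le I(Y;A_T\mid Y/B)\le\sum_{j\in T}H(A_j).$$
By privacy, $f$ is uniform given $Q_T$. Averaging proves the claim. ∎

*Interference:* For a subspace $B\subseteq F^\nu$, define
$$g(B)=H(A\mid V,Z/B).$$
If $B\subseteq B'$, then $Z/B$ determines $Z/B'$, and
$$g(B')-g(B)=I(A;Z/B\mid V,Z/B')\ge0.\tag{6}$$

**Claim 5.** *If $B\subseteq B'$ and $U$ is any subspace, then $g(B'+U)-g(B')\le g(B+U)-g(B)$.*

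*Proof.* We have $g(B)=H(A,Z/B\mid V)-(m-1)\alpha(\nu-\dim B)$. For any $B_1,B_2$, each of $Z/B_1$ and $Z/B_2$ determines $Z/(B_1+B_2)$, and together they are equivalent to $Z/(B_1\cap B_2)$. Submodularity of entropy and the dimension formula give
$$g(B_1)+g(B_2)\ge g(B_1+B_2)+g(B_1\cap B_2).$$
Take $B_1=B+U$ and $B_2=B'$. Their intersection contains $B$, so (6) finishes the proof. ∎

We now bound $g(K^+)-g(K)$ from both sides.

**Claim 6.** $\ \mathbb E\,[g(K^+)-g(K)]\ge(r-t)\alpha-rD/m$.

*Proof.* Put $W=\langle w_1,\dots,w_r\rangle$ and $C^+=C_0+K^+$. By (5), $W\subseteq C^+$ and $\dim C^+-\dim C_0\le t$. Consider
$$J=I(V;A\mid V/W,Z/C_0).$$
We have $H(V\mid V/W,Z/C_0)=r\alpha$. By Claim 3,
$$H(V\mid A,V/W,Z/C_0)\le H(V/C_0\mid V/W)\le H(V/C_0\mid V/C^+)\le t\alpha.$$
Hence $J\ge(r-t)\alpha$. On the other hand, the chain rule gives
$$\begin{aligned}J&\le I(V;A,Z/C_0\mid V/W,Z/C^+)\\&=I(V;A\mid V/W,Z/C^+)+I(V;Z/C_0\mid A,V/W,Z/C^+).\end{aligned}\tag{7}$$

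The second term of (7) is at most
$$H(Z/C_0\mid Z/C^+)-H(Z/C_0\mid A,V,Z/C^+).$$
Since $V$ and $Z$ are independent, (6) shows that this equals $g(C^+)-g(C_0)$. By Claim 5 with $(B,B',U)=(K,C_0,K^+)$, it is at most $g(K^+)-g(K)$.

For the first term, complete $w_1,\dots,w_r$ to a basis of $F^\nu$. Let $\xi_i\in F^\alpha$ list the coefficients of $w_i$ in the rows of $V$. Then $\xi_i$ is independent of $Y/\langle w_i\rangle$, and the latter determines $\xi_1,\dots,\xi_{i-1}$, $V/W$ and $Z/C^+$. Thus
$$\begin{aligned}I(V;A\mid V/W,Z/C^+)&=\sum_{i=1}^rI(\xi_i;A\mid\xi_1,\dots,\xi_{i-1},V/W,Z/C^+)\\&\le\sum_{i=1}^rI(\xi_i;A,Y/\langle w_i\rangle)=\sum_{i=1}^rI(V;A\mid Y/\langle w_i\rangle).\end{aligned}$$
By Claim 4, the last sum has expectation at most $rD/m$. Substituting both bounds in (7) proves the claim. ∎

Nonlinear responses need not behave predictably when a node's data is rescaled. The next proof handles this by collecting the responses to all rescalings from $F_0$, which costs only the constant factor $q_0$.

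**Claim 7.** $\ \mathbb E\,[g(K^+)-g(K)]\le4q_0tD/\Delta$.

*Proof.* For the fixed $(f,Q)$, write $A_j=\phi_j(V_j,Z_j)$, where $V_j$ and $Z_j$ are the $j$th columns. Define
$$\tilde A=\big(\phi_j(V_j,\lambda Z_j)\big)_{j\in[\nu],\ \lambda\in F_0\setminus\{0\}},\qquad\tilde g(B)=H(\tilde A\mid V,Z/B).$$
Each $\phi_j(V_j,\lambda Z_j)$ has the distribution of $A_j$. Hence $\mathbb E\,H(\tilde A)\le q_0D$.

Let $x\in F_0^\nu$ have support $S$, and put $A^x=(\phi_j(V_j,x(j)Z_j))_{j\in S}$, where $x(j)$ is the $j$th coordinate of $x$. For every subspace $B$,
$$H(A^x\mid V,Z/B)=g(x\star B).\tag{8}$$
To see this, let $\bar B$ be the restriction of $x\star B$ to $S$. Given $Z/B$, the rows of $(x(j)Z_j)_{j\in S}$ are independent and uniform on cosets of $\bar B$. The list of these cosets is itself uniform and independent of $V$. Given $Z/(x\star B)$, exactly the same description applies to $(Z_j)_{j\in S}$, while the columns outside $S$ are known. Both sides of (8) are therefore the same average of entropies.

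Since $A^x$ is part of $\tilde A$, it follows that for $B\subseteq B'$,
$$g(x\star B')-g(x\star B)=I(A^x;Z/B\mid V,Z/B')\le\tilde g(B')-\tilde g(B).\tag{9}$$

Fix $l$ with $d-t<l\le d$. For each $i$ with $2\gamma\le i\le l-2\gamma$, equation (4), Claim 5 and (9) give
$$g(L_l)-g(L_{l-1})\le g(x_{l-i}\star L_i)-g(x_{l-i}\star L_{i-1})\le\tilde g(L_i)-\tilde g(L_{i-1}).$$
By (3), there are at least $\Delta/4$ such $i$. Summed over them, the right side telescopes to at most $H(\tilde A)$. Hence $g(L_l)-g(L_{l-1})\le4H(\tilde A)/\Delta$. Sum over the $t$ values of $l$ and take expectations. ∎

*cPoP:* Claims 6 and 7 give
$$(r-t)\alpha\le\left(\frac{4q_0t}{\Delta}+\frac rm\right)D.$$
Using (3) and $\Delta\ge\varepsilon n$, we obtain
$$\frac1{cPoP}=\frac{k\alpha}D\le\frac{16q_0tk}{\Delta^2}+\frac{2k}m\le\frac{288q_0}{\varepsilon^3}\cdot\frac{s}{bn}+\frac{2k}m.$$

*The case $b<b_0$:* Take any MDS code over $F$ and any scheme. Number the nodes so that the last $s$ have the smallest $D_j$. Let $Y$ be the content of the first $k$ nodes. Its columns are independent, so
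$$k\alpha=I(V;A_1,\dots,A_n)\le\sum_{j\le k}I(V_j;A_j)+\sum_{j>k}H(A_j).$$
The proof of Claim 4, with $B=F^{\{j\}}$, gives $\mathbb E\,I(V_j;A_j)\le D_j/m$. Therefore
$$\frac1{cPoP}\le\frac sn+\frac1m\le b_0\frac{s}{bn}+\frac1m.$$

Thus (1) holds in all cases with $c=\max\{b_0,288q_0/\varepsilon^3\}$. The field has size $q\le q_0n2^n\le cn2^n$. This proves Theorems 1 and 2. ∎

**Remark 3.** Theorem 1 tolerates decoding errors. Suppose only that $\mathbb E\,H(X^f\mid A_1,\dots,A_n)\le\eta k\alpha$, with $\eta\le\varepsilon/8$. The last $s$ responses are functions of $Y/C_0$, so Claim 3 becomes $\mathbb E\,H(V\mid A,Y/C_0)\le\eta k\alpha$. Claim 6 then loses at most $\eta k\alpha\le(r-t)\alpha/2$, and the case $b<b_0$ loses a factor $1-\eta$. So (1) holds with its right side doubled. By Fano's inequality, this covers the usual capacity with vanishing error.

The theorem also covers nodes that share randomness independent of $(f,Q)$ and the files. Appending that randomness to every query preserves privacy and does not increase $D$.

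## V. Proof of Theorem 3

Fix $(f,Q)$ and put $\ell_j=\operatorname{rank}Q_j$, so that $\mathbb E\,\ell_j=D_j$. Write $F^{m\alpha}=F^\alpha\oplus\Omega$, where the first summand belongs to file $f$. Let $\mathcal X$ be the $k\alpha$-dimensional space of $\alpha\times n$ matrices with rows in $C$.

*Decodability:* The responses and the encoded wanted file are linear functions of the data, and the former determine the latter. Hence the decoder can be taken linear. There are thus linear maps $M_j:F^{m\alpha}\to\mathcal X$, each factoring through $Q_j$, such that $\sum_jM_jY_j$ is the encoded wanted file. Applying this to the rank-one content $(y+z)v$ gives
$$\sum_jv_jM_j(y+z)=yv\qquad(y\in F^\alpha,\ z\in\Omega,\ v\in C),\tag{10}$$
where $y$ is a column and $v$ is a row.

Taking $y=0$ shows that the restrictions $M_j|_\Omega$ satisfy every linear relation among the $h_j$. So there is a linear map $h\mapsto M(h)$ from $F^s$ to $\operatorname{Hom}(\Omega,\mathcal X)$ with $M(h_j)=M_j|_\Omega$.

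Let $\rho_j=\operatorname{rank}M(h_j)\le\ell_j$, and let $\bar\rho$ be the mean of the $\rho_j$. Let $\rho$ be the rank of $M(\mathbf x)$ over the rational function field $F(\mathbf x)$, where $\mathbf x$ is a vector of $s$ indeterminates.

**Claim 8.** $\ \rho\le\left(1+\frac{s-1}a\right)\bar\rho$.

*Proof.* Choose $z_1,\dots,z_\rho\in\Omega$ such that the vectors $M(\mathbf x)z_l$ are independent over $F(\mathbf x)$. Consider the sums $\sum_lp_l(\mathbf x)M(\mathbf x)z_l$, with each $p_l$ homogeneous of degree $a-1$. They form an $F$-space of dimension
$$\rho\binom{a+s-2}{s-1}=\frac{\rho Na}{a+s-1}.$$
Their entries are homogeneous of degree $a$. By hypothesis, evaluation at the $N$ columns $h_j$ with the smallest $\rho_j$ is injective on this space. The value at $h_j$ lies in the image of $M(h_j)$. So the dimension is at most $N\bar\rho$. ∎

For each node $i$, put $\Omega_i=\Omega\cap\ker Q_i$ and $\mathcal X_i=\sum_jM_j\Omega_i$.

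**Claim 9.** $\ \dim\mathcal X_i\le\rho_i+(s-1)(\rho-\rho_i)$.

*Proof.* Fix $h\in F^s$. Suppose that
$$M(h_i)z_1,\dots,M(h_i)z_{\rho_i},\ M(h)z'_1,\dots,M(h)z'_u$$
are independent, where $z_l\in\Omega$ and $z'_l\in\Omega_i$. Let $\tau$ be an indeterminate. Since $M(h_i)z'_l=0$, the images of the $z_l$ and the $\tau^{-1}z'_l$ under $M(h_i+\tau h)$ are polynomial in $\tau$ and independent at $\tau=0$. Hence $\rho_i+u\le\rho$.

So $M(h)\Omega_i$ has dimension at most $\rho-\rho_i$ modulo the image of $M(h_i)$. Apply this to $s-1$ vectors $h$ that complete $h_i$ to a basis of $F^s$. ∎

*Privacy:* For $j\ne i$, stack $Q_i$ on $Q_j$. Let $\theta_{ij}$ be the loss in rank when the columns of file $f$ are deleted. Fix a basis among the columns of the stacked matrix. Deleting any one file loses at most the number of basis columns in that file. The losses for the $m$ files thus sum to at most $\ell_i+\ell_j$. Since $b\ge2$, privacy gives
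$$\mathbb E\,\theta_{ij}\le(D_i+D_j)/m.\tag{11}$$

Consider the vectors $y\in F^\alpha$ for which some $z_j\in\Omega$ satisfies $Q_i(y+z_j)=0$ and $Q_j(y+z_j)=0$. They form a subspace of codimension $\theta_{ij}$. Take $y$ in all $n-1$ of these subspaces, and let $z$ be any one of the corresponding $z_j$. Then $M_i(y+z)=0$. For $j\ne i$, we have $M_j(y+z)=M_j(z-z_j)$ with $z-z_j\in\Omega_i$. By (10), $yv\in\mathcal X_i$ for every $v\in C$. Therefore
$$k\Big(\alpha-\sum_{j\ne i}\theta_{ij}\Big)\le\dim\mathcal X_i.\tag{12}$$

*cPoP:* Average (12) over $i$ and over $(f,Q)$. Claims 8 and 9, together with (11), give
$$k\alpha\le\left(1+\frac{(s-1)^2}a\right)\frac Dn+\frac{2kD}m.$$
Dividing by $D$ proves (2). ∎

## VI. Comparison to Known Schemes

The table compares values of cPoP as $n\to\infty$ with $m/n^2\to\infty$. Here $R=k/n$.

| Regime | Achieved on GRS codes [6] | Achieved on all linear MDS codes [1] | Lower bound here |
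|---|---|---|---|
| Fixed $R\in(1/2,1)$, $b=\lfloor s/2\rfloor$ | at most $2/(1-R)$ | $b+k$ | $\Omega(n)$ for all one-round schemes, on some code |
| Fixed $R\in(0,1/2]$, $b=\lfloor s/2\rfloor$ | at most $2/(1-R)$ | $b+k$ | $\Omega(n)$ for linear schemes, on some code |
| Fixed $s\ge2$, $b=2$ | $n/(s-1)$ | $k+2$ | $(1-o(1))n$ for linear schemes, on almost all codes over large fields |

More generally, for $b\le s/2$ and $m\ge n^2$, the code of Theorem 1 costs $\Omega(b)$ times as much as a GRS code of the same length, dimension and field. Capacity formulas for MDS coded storage that are attained by GRS codes, such as the one in [10], therefore cannot hold for each individual MDS code.

## VII. Conclusion

For rates bounded above $1/2$, $b=\Omega(n-k)$ and $m\ge n^2$, the guarantee $b+k$ of [1] for arbitrary linear MDS codes can be improved by at most a constant factor. Nonlinear responses and longer files do not change this for one-round schemes. In particular, the parameters $(n,k,b)$ do not determine the optimal cost even up to a constant, so the storage code must be chosen with privacy in mind.

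Several cases remain open. For nonlinear schemes, our proof needs many codewords supported inside one information set, and so it does not cover $k\le n/2$. The codes of Theorems 1 and 2 are specially built and use exponentially large fields. We do not know whether random MDS codes satisfy the bound of Theorem 1. Finally, when $b=o(n-k)$, a gap remains between (1) and the known schemes.
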